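\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Cl}{\mathcal C}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title[Tail Index Estimation under Power-Law Corrections]{High-Frequency Tail Index Estimation under Unknown Power-Law Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the spectral index of a Gaussian isotropic field on the sphere when its leading power law is perturbed by an unknown mixture of steeper ones, whose exponents exceed the index by at least $\beta\in(0,1)$. Whittle estimates from $L$ multipoles can then have a bias of order $L^{-\beta}$. We prove that the minimax rate is exactly $L^{-\sqrt{\beta(2-\beta)}}$, and we obtain a centred central limit theorem arbitrarily close to this rate. Not knowing $\beta$ costs exactly a factor $(\log\log L)^{\arccos(1-\beta)/\pi}$. We also construct mexican needlet estimates with a centred Gaussian limit for every $\beta$. For corrections of order $1/l$, they remove the bias found by Durastanti and Lan without slowing the rate.
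\end{abstract}

\maketitle

\section{Introduction}

This paper determines how precisely the \emph{spectral index} $\alpha_0$ of a Gaussian isotropic field on $\mathbb S^2$ can be estimated when the angular power spectrum
\begin{equation}\label{model}
C_l=G_0\,l^{-\alpha_0}g(l)>0,\qquad \alpha_0>2,\quad G_0>0,\quad g(l)\to1,
\end{equation}
contains unknown, slowly decaying power-law corrections. One realization is observed, on the whole sphere and without noise, and the highest available multipole $L$ tends to infinity.

Our starting point is the main theorem of Durastanti and Lan \cite[Theorem 4.6]{dl}, on a Whittle estimate built from the mexican needlets of \cite{gm}. It gives a centred Gaussian limit at rate $L^{-1}$ if $g(l)=1+o(1/l)$. If $g(l)=1+\kappa/l+O(l^{-2})$ a bias appears, and a narrow-band estimate with a slower rate is proposed instead. Durastanti, Lan and Marinucci reached similar conclusions with standard needlets \cite{dlm2} and with spherical harmonics \cite{dlm}. In the harmonic case the limiting variance is $8$, and the narrow band costs a factor $\log^{3/2}L$.

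More recent likelihood theory concerns Euclidean domains. Simas and Wallin \cite{sw} prove local asymptotic normality for the tail parameters, and allow misspecification that preserves equivalence of the Gaussian measures. Castruccio \cite{cas} proves efficiency of maximum likelihood in parametric models whose spectral density has a finite expansion in powers. There, all terms up to the critical order, which is $1/l$ in our setting, must be modelled correctly. In dimension one, corrections of a prescribed form are removed in \cite{as} and \cite{cdm}.

Here we let $g-1$ be an \emph{arbitrary} mixture of powers $l^{-b}$ with $b\ge\beta$. This happens, for instance, when a signal is superposed on independent smoother components with power-law spectra. Their number, exponents and amplitudes are unknown, and there may be a continuum of them. For $0<\beta<1$, Whittle estimates can have an error of order $L^{-\beta}$. We prove that the minimax rate is
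\[
L^{-\sqrt{\beta(2-\beta)}},
\]
with no logarithmic factor. A centred central limit theorem holds, uniformly over the model, if one gives up a factor that diverges arbitrarily slowly (Theorems \ref{main} and \ref{lower}). When $\beta$ is unknown the best rate becomes
\[
L^{-\sqrt{\beta(2-\beta)}}\,(\log\log L)^{\arccos(1-\beta)/\pi}
\]
(Theorem \ref{adapt}). To our knowledge both rates are new.

The method also applies to the needlet statistics of \cite{dl} (Theorem \ref{mex}). It gives a centred Gaussian limit for every $\beta\in(0,1)$, with an exponent that exceeds $\beta$ and tends to $\sqrt{\beta(2-\beta)}$ as the dilation factor tends to one. If $g(l)=1+\kappa/l+o(1/l)$, we obtain a centred limit at the full rate $L^{-1}$, so no narrow band is needed. This boundary case has a parametric counterpart in \cite{cas}, where a coefficient of critical order is learned at a logarithmic rate.

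Several of our tools are borrowed. The use of Chebyshev polynomials for optimal extrapolation is classical \cite{hl}, and our basic function $\cosh(\tau\sqrt{z^2-a^2})$ is a variant of their limiting form in antenna design \cite{vdm}. Matching linear procedures with two-point bounds goes back to \cite{dliu}, and is combined with complex analysis in \cite{pw}. A related deterministic problem for mixtures of exponentials is studied in \cite{bg}. For adaptation we use Lepski's method \cite{lep}, and we apply Fano's inequality as Carpentier and Kim \cite{ck} do for Pareto tails.

Section \ref{fields} introduces the model and the needlet statistics, and Section \ref{equations} the estimating equations. Section \ref{asym} contains the limit theorems and the lower bound. Section \ref{needlets} treats mexican needlets, and Section \ref{adaptive} the case of unknown $\beta$. The analytic estimates are gathered in the appendices.

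\section{Random fields, power-law corrections and mexican needlets}\label{fields}

Let $T=\sum_{l,m}a_{lm}Y_{lm}$ be a centred Gaussian isotropic field with spectrum \eqref{model}. Its empirical spectrum satisfies (see \cite{mp})
\[
\widehat C_l:=\frac1{2l+1}\sum_{m=-l}^l|a_{lm}|^2=C_l(1+\xi_l),\qquad
\xi_l=\frac1{2l+1}\sum_{m=-l}^l(X_{lm}^2-1),
\]
where the $X_{lm}$ are independent standard Gaussian variables. We work under one of two assumptions.

\begin{condition}\label{mix}
For some $0<\beta<1$ and $M>0$,
\[
g(l)=1+\int_{[\beta,1]}l^{-b}\mu(db)+r_l,\qquad \|\mu\|\le M,\qquad |r_l|\le\frac{M}{l\log(l+1)},
\]
where $\mu$ is a signed measure with total variation $\|\mu\|$. We write $\Cl(\beta,M)$ for the class of all such spectra, with $\alpha_0$ and $G_0$ arbitrary.
\end{condition}

\begin{condition}\label{edge}
For some $\kappa\in\R$, $g(l)=1+\kappa/l+o(1/l)$.
\end{condition}

Condition \ref{edge} covers both Conditions 3 and 4 of \cite{dl}. Condition \ref{mix} covers every expansion $g(l)=1+\sum_i\kappa_il^{-b_i}+O(l^{-b'})$ with $\beta\le b_i\le1<b'$ and $\sum_i|\kappa_i|<\infty$. It implies $|g(l)-1|\le3Ml^{-\beta}$. Throughout we put
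\[
a=1-\beta=\cos\theta,\qquad \gamma=\sqrt{\beta(2-\beta)}=\sin\theta,\qquad \omega=1-2\theta/\pi,
\]
with $0<\theta<\pi/2$. The letters $c,C$ denote positive constants that may change from line to line. For harmonic estimates under Condition \ref{mix}, all bounds are uniform over $\Cl(\beta,M)$ and over $\beta$ in compact subsets of $(0,1)$. For needlet estimates, and under Condition \ref{edge}, the spectrum is fixed.

Fix $B>1$ and $p$ with $4p>\alpha_0$, and let $h=\log B$. The mexican needlet statistics of \cite{dl} are
\[
\widehat\Lambda_j=\sum_{l\ge1}f_p^2(l/B^j)(2l+1)\widehat C_l,\qquad f_p(u)=u^{2p}e^{-u^2},\qquad 1\le j\le J,
\]
where $B^J$ plays the role of $L$. With $P=4p+1-\alpha_0>1$ and $\varphi(u)=u^Pe^{-2u^2}$, we have
\[
Y_j:=G_0^{-1}B^{(\alpha_0-1)j}\widehat\Lambda_j=\sum_{l\ge1}\varphi(l/B^j)(2+1/l)g(l)(1+\xi_l).
\]
Set
\[
A_0=2\int_0^\infty\varphi=2^{-(P+1)/2}\,\Gamma\Big(\frac{P+1}2\Big),\qquad
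\Sigma(i)=\frac{2\Gamma(P)}{(4\cosh(ih))^{P}}\quad(i\in\mathbb Z).
\]
The covariance $\Sigma$ was computed in \cite[Lemma 2.2]{dl}.

\begin{lemma}\label{energies}
(a) Under Condition \ref{mix} there is a finite signed measure $\nu$ such that
\[
\E Y_j=A_0B^j+\int_{[0,a]}B^{sj}\nu(ds)+O(1/j).
\]
Under Condition \ref{edge}, $\E Y_j=A_0B^j+\kappa'+o(1)$ for some $\kappa'\in\R$.

(b) Let the weights $k_1,\dots,k_J$ depend on $J$, with $\sum_jk_j^2\asymp1$ and $k_j\to0$ for each fixed $j$. Under either condition,
\[
v_J^2:=\sum_{j,j'=1}^Jk_jk_{j'}\Sigma(j-j')\asymp1,\qquad
\frac1{v_J}\sum_{j=1}^Jk_j(Y_j-\E Y_j)\to_dN(0,1).
\]
\end{lemma}

\begin{proof}
(a) Since $\varphi(0)=0$ and $\varphi''$ is integrable, the trapezoidal rule gives $\sum_l\varphi(l/x)=x\int\varphi+O(1/x)$. The functions $u^{-b}\varphi(u)$, $0\le b\le1$, have uniformly bounded variation, so
\[
\sum_ll^{-b}\varphi(l/x)=x^{1-b}\int_0^\infty u^{-b}\varphi(u)\,du+O(x^{-b}).
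\]
For a bounded sequence $e_l$, splitting the sum at $\sqrt x$ gives
\[
\sum_l\varphi(l/x)|e_l|/l\le Cx^{-P/2}+C\sup_{l>\sqrt x}|e_l|.
\]
Under Condition \ref{mix}, $(2+1/l)g(l)=2+2\int l^{-b}\mu(db)+(1+e_l)/l$ with $e_l=O(1/\log(l+1))$. Under Condition \ref{edge} it equals $2+(2\kappa+1+e_l)/l$ with $e_l\to0$. Taking $x=B^j$ proves (a).

(b) We have
\[
\operatorname{Cov}(Y_j,Y_{j+i})=\sum_l2(2l+1)l^{-2}g(l)^2\varphi(l/B^j)\varphi(l/B^{j+i}).
\]
For $i\ge0$ this is at most $CB^{-Pi}$, because $\varphi(u/B^i)\le u^PB^{-Pi}$. As $j\to\infty$ it tends to $4\int\varphi(u)\varphi(u/B^i)\,du/u=\Sigma(i)$. Hence the $j$-th row sum of $|\operatorname{Cov}(Y_j,Y_{j'})-\Sigma(j-j')|$ tends to zero, and $\operatorname{Var}(\sum k_jY_j)=v_J^2+o(1)$.

The Fourier transform of $\cosh^{-P}$ is $2^{P-1}|\Gamma((P+\mathrm iy)/2)|^2/\Gamma(P)>0$. By Poisson summation $\Sigma$ has a continuous, strictly positive spectral density, so $v_J\asymp1$.

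The coefficient of $X_{lm}^2-1$ in $\sum k_jY_j$ is $g(l)l^{-1}\sum_jk_j\varphi(l/B^j)$. It is $O(1/l)$ and tends to zero for fixed $l$, hence uniformly in $l$. Lemma \ref{chi} concludes the proof.
\end{proof}

\begin{remark}
Take $g(l)=1+l^{-\beta}$. The harmonic Whittle estimate of \cite{dlm} minimizes a convex function whose derivative has the sign of $\sum_{l\le L}(2l+1)(\log l-\ell)l^\alpha\widehat C_l$, where $\ell$ is the mean of $\log l$ with weights $2l+1$. At $\alpha=\alpha_0+xL^{-\beta}$ this sum is
\[
G_0L^{2-\beta}\big(x/4-\beta(2-\beta)^{-2}+o_p(1)\big).
\]
The error is therefore asymptotic to $4\beta(2-\beta)^{-2}L^{-\beta}$. The score of \cite{dl} has a bias of the same order, proportional to the covariance of $j$ and $B^{-\beta j}$ under the weights $B^{2j}$. So the derivative bounds in Condition 1 of \cite{dl} do not by themselves give the rate $L^{-1}$.
\end{remark}

\section{Estimating equations}\label{equations}

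All our estimates are obtained in the same way. Given a smooth random function $S$, a pilot estimate $\widetilde\alpha$ and a radius $\Delta$, let $\widehat\alpha$ be the smallest minimizer of $|S|$ on $[\widetilde\alpha-\Delta,\widetilde\alpha+\Delta]$.

\begin{lemma}\label{root}
Let $D>0$ and $\eta\le1/2$. Suppose that
\[
|\widetilde\alpha-\alpha_0|\le\frac\Delta2,\qquad
\frac{|S(\alpha_0)|}{G_0D}\le\frac\Delta4,\qquad
\sup_{|\delta|\le2\Delta}\Big|\frac{S'(\alpha_0+\delta)}{G_0D}-1\Big|\le\eta .
\]
Then $D(\widehat\alpha-\alpha_0)=-(1+\eta')S(\alpha_0)/G_0$ for some $|\eta'|\le2\eta$.
\end{lemma}

\begin{proof}
The function $S$ is strictly increasing on the search interval. It has a zero within $\Delta/2$ of $\alpha_0$, and this zero must be $\widehat\alpha$. Apply the mean value theorem.
\end{proof}

Let $\tau=\log(L+1)$ and $I_l=[\log l,\log(l+1))$. For a real kernel $k$ put
\begin{equation}\label{score}
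S(\alpha)=\sum_{l=1}^Lw_l\,l^\alpha\widehat C_l,\qquad
w_l=\int_{I_l}k(t)e^t\,dt,\qquad
\Psi(z)=\int_0^\tau k(t)e^{zt}\,dt.
\end{equation}
We use $\Delta=\tau^{-3}$ and $\widetilde\alpha=\log(\widehat C_{L'}/\widehat C_L)/\log(L/L')$, where $L'=\lfloor L/2\rfloor$. Under either condition $\widetilde\alpha-\alpha_0=O_p(L^{-c})$, so the first requirement of Lemma \ref{root} holds with probability tending to one.

We shall see that $S(\alpha_0)/G_0$ has mean close to $\Psi(1)+\int\Psi(1-b)\mu(db)$ and variance close to $\int_0^\tau k^2$, while the slope of $S/G_0$ is close to $\Psi'(1)$. We therefore want $\Psi$ to be bounded on $[0,a]$ and on the imaginary axis, and as steep as possible at a zero near $1$. The entire function $\cosh(\tau\sqrt{z^2-a^2})$ is bounded by one on both sets, and has order $L^\gamma$ at $z=1$. We modify it so that its size on $[0,a]$ can be tuned.

Let $\Omega=\{\re z>0\}\setminus(0,a]$. The principal root $q(z)=\sqrt{z^2-a^2}$ maps $\Omega$ onto the right half-plane, and $q(1)=\gamma$. Its boundary values lie in $\mathrm i(-a,a)$ on the two sides of the slit, and in $\mathrm i\R\setminus\mathrm i[-a,a]$ on $\mathrm i\R\setminus\{0\}$. For $\re\zeta>0$ let
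\[
W(\zeta)=\frac1\pi\int_{-a}^a\frac{dy}{\zeta-\mathrm iy}.
\]
Then $\re W\in(0,1)$ is the Poisson integral of the indicator of $[-a,a]$, and $W(\gamma)=\frac2\pi\arctan(a/\gamma)=\omega$.

\begin{definition}\label{def}
Let $1/\log\tau\le\lambda\le\log\tau$ and $\epsilon=\tau^{-1/8}/4$. Put
\begin{gather*}
F(\zeta)=\frac{\lambda^{W(\zeta+2\epsilon)}}{(1+\zeta)^2},\qquad
f(u)=\frac1{2\pi}\int_\R F(\mathrm iy)e^{\mathrm iuy}dy,\qquad
R(z)=\frac{z(z-1)}{(z+1)^4},\\
E(z)=2\int_0^{\tau/2}f(u)\cosh\big((\tau-u)\sqrt{z^2-a^2}\big)\,du,\\
k(t)=\frac1{2\pi}\int_\R R(\mathrm iy)E(\mathrm iy)e^{-\mathrm ity}dy .
\end{gather*}
The functions $f$ and $k$ are real, and $E$ is entire. We denote by $\widehat\alpha_L(\beta,\lambda)$ the estimate given by \eqref{score} with this kernel.

We denote by $\widehat\alpha_L^{\,\circ}$ the estimate given by the kernel
\[
k(\tau-u)=\big((c_1-2u)e^{-u}+c_0\big)1_{[0,\tau/2]}(u),
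\]
where $c_0,c_1$ are determined by $\Psi(0)=\Psi(1)=0$.
\end{definition}

The next result is proved in Appendix \ref{appkernel}. Let
\[
D=\frac{\lambda^\omega e^{\gamma\tau}}{16(1+\gamma)^2},\qquad
V=\frac1{2\pi}\int_\R\frac{y^2\,dy}{(1+y^2)^3(1+a^2+y^2)^2}.
\]

\begin{proposition}\label{kernel}
The kernel of $\widehat\alpha_L(\beta,\lambda)$ satisfies, uniformly in $\lambda$:

(a) $\|k\|_\infty\le C\tau^{-1/4}$, $\|k\|_2+\|k'\|_2\le C$ and $\int_0^\tau k^2\to V$;

(b) $|\Psi(s)|\le C\lambda$ for $s\in[0,a]\cup\{1\}$;

(c) $\Psi'(1+\delta)=D(1+o(1))$ and $\Psi'(s+\delta)=o(D)$, uniformly for $s\in[0,a]$ and $|\delta|\le2\tau^{-3}$.
\end{proposition}

\section{Asymptotic properties}\label{asym}

In this section we establish the rate and the limit law of these estimates, and then show that the rate cannot be improved.

\begin{theorem}\label{main}
Let $0<\beta<1$, $M>0$ and $\gamma=\sqrt{\beta(2-\beta)}$. As $L\to\infty$:

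(i) Uniformly over $\Cl(\beta,M)$,
\[
L^\gamma\big(\widehat\alpha_L(\beta,1)-\alpha_0\big)=O_p(1).
\]

(ii) If $\lambda_L\to0$ and $\lambda_L\ge1/\log\tau$, then uniformly over $\Cl(\beta,M)$,
\[
\lambda_L^\omega L^\gamma\big(\widehat\alpha_L(\beta,\lambda_L)-\alpha_0\big)\to_dN\big(0,256(1+\gamma)^4V\big).
\]

(iii) Under Condition \ref{edge}, $L(\widehat\alpha_L^{\,\circ}-\alpha_0)\to_dN(0,8)$ for every $\kappa$.
\end{theorem}

The estimates do not depend on $M$. The variance in (ii) depends on $\beta$ alone, so confidence intervals follow at once. The variance in (iii) is the one obtained in \cite{dlm} for $\kappa=0$.

\begin{proof}
Write $S(\alpha_0+\delta)/G_0=\overline S(\delta)+Z(\delta)$, where
\[
\overline S(\delta)=\sum_{l\le L}w_ll^\delta g(l),\qquad
Z(\delta)=\sum_{l\le L}w_ll^\delta g(l)\xi_l,\qquad |\delta|\le2\Delta.
\]
We first prove (i) and (ii).

\emph{The mean.} For $t\in I_l$ and $|x|\le2$ we have
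\[
e^t|l^x-e^{xt}|\le C|x|e^{xt},\qquad e^t|l^x\log l-te^{xt}|\le C(1+t)e^{xt},
\]
and $e^t|r_l|\le C/(1+t)$. Proposition \ref{kernel} now gives
\begin{align}
\overline S(0)&=\Psi(1)+\int\Psi(1-b)\mu(db)+O(\|k\|_\infty\log\tau)=O(\lambda),\label{bias}\\
\overline S{}'(\delta)&=\Psi'(1+\delta)+\int\Psi'(1-b+\delta)\mu(db)+O(\tau^2)=D(1+o(1)).\label{slope}
\end{align}

\emph{The fluctuations.} We have $\operatorname{Var}Z(0)=\sum_l2w_l^2g(l)^2/(2l+1)$. Since $\int_{I_l}e^{2t}dt=(2l+1)/2$, the number $2w_l^2/(2l+1)$ is the squared norm of the projection of $k$ on $e^t$ in $L^2(I_l)$. By Poincar\'e's inequality for $ke^{-t}$,
\begin{equation}\label{proj}
0\le\int_{I_l}k^2-\frac{2w_l^2}{2l+1}\le\frac C{l^2}\int_{I_l}(k'-k)^2.
\end{equation}
Any fixed number of multipoles contributes $o(1)$, because $\|k\|_\infty\to0$. As $g(l)\to1$ uniformly, we get $\operatorname{Var}Z(0)\to V$. Also $|w_l|\le\|k\|_\infty$, so Lemma \ref{chi} gives $Z(0)\to_dN(0,V)$ uniformly.

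By the first inequality in \eqref{proj}, $\operatorname{Var}Z'(0)\le C\tau^2$ and $\operatorname{Var}Z''(\delta)\le C\tau^4$. Hence
\begin{equation}\label{noise}
\E\sup_{|\delta|\le2\Delta}|Z'(\delta)|\le\E|Z'(0)|+\int_{-2\Delta}^{2\Delta}\E|Z''(\delta)|\,d\delta\le C\tau.
\end{equation}
Since $D$ grows faster than any power of $\tau$, Lemma \ref{root} applies with probability tending to one. It yields
\[
D(\widehat\alpha_L(\beta,\lambda)-\alpha_0)=-(1+o_p(1))\big(Z(0)+O(\lambda)\big),
\]
which proves (i) and (ii).

For (iii), the two constraints read $c_1+c_0\tau/2=2$ and $c_1+2c_0=1$, up to exponentially small errors in the coefficients. Thus $c_0=O(1/\tau)$ and $c_1=1+O(1/\tau)$. It follows that
\[
\|k\|_1\le C,\qquad \|k\|_2^2\to\int_0^\infty(1-2u)^2e^{-2u}du=\frac12,
\]
and, using $\Psi(1)=0$,
\[
e^{-\tau}\Psi'(1)\to\int_0^\infty u(2u-1)e^{-2u}du=\frac14 .
\]
The kernel vanishes for $t<\tau/2$, so $\overline S(0)=\Psi(1)+\kappa\Psi(0)+o(\|k\|_1)=o(1)$. Since $|\Psi''(1+\delta)|\le C\tau^2e^\tau$, we also have $\overline S{}'(\delta)=\Psi'(1+\delta)+O(\tau^2)\sim L/4$.

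The bounds \eqref{proj} and \eqref{noise} remain valid, except for the second inequality in \eqref{proj} on the interval containing $\tau/2$, which contributes $o(1)$. The coefficients of the $X_{lm}^2-1$ in $Z(0)$ are $O(L^{-1/2})$. Hence $Z(0)\to_dN(0,1/2)$, and Lemma \ref{root} with $D=L/4$ gives (iii).
\end{proof}

\begin{theorem}\label{lower}
Let $0<\beta<1$ and $M>0$. There is $c>0$ such that, for all large $L$, every estimator $\check\alpha$ based on $\{a_{lm}:1\le l\le L\}$ satisfies
\[
\sup_{\Cl(\beta,M)}\Prob\big(|\check\alpha-\alpha_0|\ge cL^{-\gamma}\big)\ge\frac13 .
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{alt} below with $\lambda=1$, and with $\eta$ so small that the divergence is at most $2/9$. By Pinsker's inequality the two laws are within $1/3$ in total variation. Their indices differ by $\delta=\eta e^{-\gamma\tau}$. So, under one of them, $|\check\alpha-\alpha_0|\ge\delta/2$ with probability at least $1/3$.
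\end{proof}

\begin{lemma}\label{alt}
Let $1\le\lambda\le\log\tau$, $0<\eta\le\beta^2\min(M,1/4)$ and $\delta=\eta\lambda^{1-\omega}e^{-\gamma\tau}$. For large $L$ there is a spectrum $C^*\in\Cl(\beta,M)$, with index $3+\delta$, such that
\[
\operatorname{KL}(\Prob^*,\Prob_0)\le C\eta^2\lambda^2.
\]
Here $\Prob^*$ and $\Prob_0$ are the laws of $\{a_{lm}:1\le l\le L\}$ under $C^*$ and under $C_l=l^{-3}$, and $\operatorname{KL}$ is the Kullback--Leibler divergence.
\end{lemma}

\begin{proof}
Let $H(z)=e^{\tau q(z)}\lambda^{W(q(z))}$ on $\Omega$. Then $|H|\ge1$, and $H$ has continuous boundary values except at the origin. Their modulus is $\lambda$ on both sides of the slit and $1$ on the imaginary axis. Moreover $\delta H(1)=\eta\lambda$, and $A:=H(1+\delta)/H(1)=1+O(\tau\delta)\to1$. Put
\[
\Phi(z)=\frac{A\eta\lambda}{(z-1)(z-1-\delta)H(z)}.
\]
Its residues are $1$ at $1+\delta$ and $-A$ at $1$.

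Fix $t\in[0,\tau]$ and integrate $\Phi(z)e^{zt}$ around $\Omega\cap\{|z|<r\}$. Since $q(z)-z\to0$ at infinity, $e^{zt}/H(z)$ is bounded on $\Omega$. The contribution of the arc therefore vanishes as $r\to\infty$, and the residue theorem gives
\begin{equation}\label{identity}
e^{(1+\delta)t}-Ae^t=\int_0^ae^{st}\sigma(s)\,ds+\rho(t),
\end{equation}
where
\[
\sigma(s)=\frac1\pi\operatorname{Im}\Phi(s+\mathrm i0),\qquad
\rho(t)=-\frac1{2\pi}\int_\R\Phi(\mathrm iy)e^{\mathrm ity}dy .
\]
The boundary values of $|H|$ give $|\sigma|\le A\eta/\beta^2$ and $|\Phi(\mathrm iy)|\le A\eta\lambda/(1+y^2)$. By Plancherel's theorem, $\|\rho\|_2+\|\rho'\|_2\le C\eta\lambda$.

Let $\mu(db)=A^{-1}\sigma(1-b)\,db$ on $[\beta,1]$, so that $\|\mu\|\le\min(M,1/4)$. Then
\[
C_l^*=Al^{-3-\delta}\Big(1+\int l^{-b}\mu(db)\Big)
\]
belongs to $\Cl(\beta,M)$. For large $L$ and all $l\le L$, the ratio $x_l=l^3C_l^*$ lies in $[1/2,2]$. By \eqref{identity} at $t=\log l$, we have $x_l=1-l^{-1-\delta}\rho(\log l)$. Consequently
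\[
\operatorname{KL}(\Prob^*,\Prob_0)=\sum_{l\le L}\frac{2l+1}2(x_l-1-\log x_l)
\le C\sum_{l\le L}\frac{\rho(\log l)^2}l .
\]
The length of $I_l$ is of order $1/l$, so the $l$-th term is at most $C\int_{I_l}(\rho^2+\rho'^2)$. The claim follows.
\end{proof}

\begin{remark}
The lower bound is not caused by negative amplitudes. Adding $Al^{-3-\delta}\int l^{-b}\mu^-(db)$ to both spectra turns them into positive mixtures of powers with gap at least $\beta$, and the bound on the divergence is preserved.

The upper bound does need the mixture structure. Suppose we only knew that $|g(l)-1|\le Ml^{-\beta}$. Then $g(l)=\min(l/L,1)^\delta$ with $\delta=M\beta L^{-\beta}$ would be admissible, and the indices $\alpha_0$ and $\alpha_0-\delta$ could not be distinguished.
\end{remark}

\section{Mexican needlet estimates}\label{needlets}

We now use only the statistics $\widehat\Lambda_1,\dots,\widehat\Lambda_J$. In the scheme of Section \ref{equations} we take
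\[
S(\alpha)=\sum_{j=1}^Jk_jB^{(\alpha-1)j}\widehat\Lambda_j,\qquad
\widetilde\alpha=2-\log_B\frac{\widehat\Lambda_J}{\widehat\Lambda_{J-1}},\qquad \Delta=J^{-3},
\]
and we write $\Psi(s)=\sum_{j=1}^Jk_jB^{sj}$.

\begin{definition}
Let $0\le m\le\log J$ be an integer, let $n=J+m-2$, and let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$. Put
\[
Q(z)=\mathcal T_n\Big(\frac{z+z^{-1}+2}{2\cosh^2(ah/2)}-1\Big),\qquad
\Pi(z)=(z-1)(z-B)z^{-m}Q(z)=\sum_{j\le J}k_jz^j.
\]
The estimate $\widehat\alpha^{\rm mex}_J(\beta,m)$ uses the coefficients $k_1,\dots,k_J$.

The estimate $\widehat\alpha^{{\rm mex},\circ}_J$ uses instead $k_{J-i}=(c_1-i)B^{-i}+c_0$ for $0\le i\le J/2$, and zero weights elsewhere. Here $c_0,c_1$ are determined by $\Psi(0)=\Psi(1)=0$.
\end{definition}

Define $\gamma_B\in(0,1)$ by
\[
\cosh(ah/2)\cosh(\gamma_Bh/2)=\cosh(h/2).
\]
The addition formula for $\cosh$ gives $\gamma_B>\beta$, and a Taylor expansion gives $\gamma_B\to\gamma$ as $B\downarrow1$.

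\begin{theorem}\label{mex}
Let $B>1$ and $4p>\alpha_0$, and let $J\to\infty$.

(i) Under Condition \ref{mix}, $B^{\gamma_BJ}(\widehat\alpha^{\rm mex}_J(\beta,0)-\alpha_0)=O_p(1)$. If $m\to\infty$, however slowly, then
\[
\frac{D_J}{v_J}\big(\widehat\alpha^{\rm mex}_J(\beta,m)-\alpha_0\big)\to_dN(0,1),
\]
where $v_J\asymp1$ is defined in Lemma \ref{energies} and
\[
D_J=A_0h(B-1)B^{1-m}\cosh(n\gamma_Bh)\asymp B^{\gamma_BJ-(1-\gamma_B)m}.
\]

(ii) Under Condition \ref{edge}, $B^J(\widehat\alpha^{{\rm mex},\circ}_J-\alpha_0)\to_dN(0,\varsigma^2)$ for every $\kappa$, where
\[
\varsigma^2=\frac{(B^2-1)^6}{A_0^2B^8\log^2B}\sum_{i,i'\ge0}e_ie_{i'}\Sigma(i-i'),\qquad
e_i=\Big(\frac1{B^2-1}-i\Big)B^{-i}.
\]
\end{theorem}

\begin{proof}
We have $S(\alpha_0+\delta)/G_0=\sum_jk_jB^{\delta j}Y_j$. By Lemma \ref{energies} and its proof, $\operatorname{Var}Y_j\le C$ and the pilot has error $O_p(B^{-cJ})$. For bounded weights, and uniformly in $|\delta|\le2\Delta$,
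\begin{equation}\label{mslope}
S'(\alpha_0+\delta)/G_0=A_0\Psi'(1+\delta)+\int\Psi'(s+\delta)\nu(ds)+O_p(J^2).
\end{equation}
Under Condition \ref{edge} the same holds without the integral.

(i) \emph{The weights.} Write $Q(z)=\sum_jt_jz^j$, so that $t_{-j}=t_j$. On the unit circle,
\[
Q(e^{\mathrm iy})=\cos(n\chi(y)),\qquad \chi(y)=2\arccos\frac{\cos(y/2)}{\cosh(ah/2)}.
\]
The function $\chi$ is real analytic and not affine. At each point, therefore, some derivative of order at least two is nonzero. By compactness and Lemma \ref{vdc}, $\sup_j|t_j|\le Cn^{-c}$, and so $\sup_j|k_j|\le Cn^{-c}$. Parseval's identity gives $\sum_jk_j^2\le C$.

For a lower bound, let $d_j=t_{j-1}-t_j$ be the coefficients of $(z-1)Q(z)$. They satisfy $d_{1-j}=-d_j$, so
\[
\sum_{j\ge1}d_j^2=\frac1{4\pi}\int_0^{2\pi}|e^{\mathrm iy}-1|^2\cos^2(n\chi(y))\,dy\to\frac12,
\]
by the same oscillatory estimate with $2n$ in place of $n$. We have $k_j=d_{j+m-1}-Bd_{j+m}$ and $(m+1)\sup_jd_j^2\to0$. The triangle inequality then gives $\sum_{j\ge1}k_j^2\ge(B-1)^2/2+o(1)$. Thus Lemma \ref{energies}(b) applies.

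\emph{The bias.} Write $k_j=K_{j-1}-K_j$, where the $K_j=O(n^{-c})$ are the coefficients of $\Pi(z)/(z-1)$. For $z\ge1$, summation by parts gives $|\sum_{j\le0}k_jz^j|\le2\sup_j|K_j|$. Hence $\Psi(s)=\Pi(B^s)+O(n^{-c})$ for $s\ge0$.

Now $\Pi(B)=0$. For $1\le z\le B^a$ the argument of $\mathcal T_n$ lies in $[-1,1]$, so $|\Pi(z)|\le C(z-1)z^{-m}\le C/(1+m)$. By Lemma \ref{energies}(a),
\[
|\E S(\alpha_0)|/G_0\le C/(1+m)+Cn^{-c}\log J.
\]

\emph{The slope.} For $s\ge-2\Delta$, the terms with $j\le0$ contribute $O(J^2)$ to the derivative of $\Pi(B^s)$. For $-2\Delta\le s\le a+2\Delta$, the argument of $\mathcal T_n$ lies in $[-1,1+CJ^{-3}]$, where $|\mathcal T_n|\le C$ and $|\mathcal T_n'|\le Cn^2$. So $\Psi'(s)=O(J^2)$ in this range.

Near $s=1$, the function $\Pi(B^s)/(B^s-B)$ has logarithmic derivative $O(J)$, and $Q(B)=\cosh(n\gamma_Bh)$. Therefore $A_0\Psi'(1+\delta)\sim D_J$, and \eqref{mslope} equals $D_J(1+o_p(1))$. Lemmas \ref{root} and \ref{energies}(b) now give (i).

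(ii) Solving the two constraints gives $c_0=O(1/J)$ and $c_1=(B^2-1)^{-1}+O(1/J)$. Hence $(k_{J-i})_{i\ge0}$ is bounded in $\ell^1$ and converges to $(e_i)$ in $\ell^2$. The weights vanish for $j<J/2$, so
\[
\E S(\alpha_0)/G_0=A_0\Psi(1)+\kappa'\Psi(0)+o(1)=o(1),
\]
and $v_J^2\to\sum e_ie_{i'}\Sigma(i-i')$. Using $\Psi(1)=0$ and $\sum_ie_iB^{-i}=0$, we find
\[
B^{-J}\Psi'(1)\to-h\sum_iie_iB^{-i}=h\sum_ie_i^2=\frac{hB^4}{(B^2-1)^3}.
\]
Finally $|\Psi''(1+\delta)|\le CJ^2B^J$. We conclude by \eqref{mslope} and Lemmas \ref{root} and \ref{energies}(b).
\end{proof}

The $e_i$ are the limiting weights of the Whittle score of \cite{dl}, so removing the bias in (ii) adds no variance. In both parts the normalization depends on the spectrum only through $P$, and continuously, so it can be estimated by substitution. We do not claim that $\gamma_B$ is optimal for needlet data. Table 1 shows that it is close to $\gamma$ already for $B=2$.

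\begin{center}
\medskip
\begin{tabular}{|l|c|c|c|c|}
\hline
Whittle, $\beta$ & 0.100 & 0.250 & 0.500 & 0.750\\
Mexican needlets with $B=2$, $\gamma_B$ & 0.429 & 0.654 & 0.862 & 0.967\\
Minimax, $\gamma$ & 0.436 & 0.661 & 0.866 & 0.968\\
\hline
\end{tabular}

\smallskip
Table 1: Exponents of the rates of convergence.
\end{center}

\section{The adaptive procedure}\label{adaptive}

In this section $M$ is given, and we only know that $\beta\in\mathcal B=[\beta_-,\beta_+]$, where $0<\beta_-<\beta_+<1$. Let
\[
\psi_L(\beta)=L^{-\sin\theta}(\log\log L)^{\theta/\pi},\qquad \theta=\arccos(1-\beta).
\]
The procedure has two steps, and involves a constant $C_*$.
\begin{itemize}
\item Compute $\widehat\alpha_i=\widehat\alpha_L(\beta_i,\sqrt{\log\tau})$ at the points $\beta_i=\beta_-+i/\tau$ of $\mathcal B$, $i=0,1,\dots$.
\item Take the largest $i$ such that $|\widehat\alpha_i-\widehat\alpha_j|\le2C_*\psi_L(\beta_j)$ for all $j\le i$, and put $\widehat\alpha_L^*=\widehat\alpha_i$.
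\end{itemize}

\begin{theorem}\label{adapt}
There are positive constants $C_*,C,c$, depending only on $\mathcal B$ and $M$, such that
\[
\lim_{L\to\infty}\ \sup_{\beta\in\mathcal B}\ \sup_{\Cl(\beta,M)}\Prob\big(|\widehat\alpha^*_L-\alpha_0|>C\psi_L(\beta)\big)=0,
\]
whereas
\[
\liminf_{L\to\infty}\ \inf_{\check\alpha}\ \sup_{\beta\in\mathcal B}\ \sup_{\Cl(\beta,M)}\Prob\big(|\check\alpha-\alpha_0|>c\,\psi_L(\beta)\big)\ge\frac12 .
\]
The infimum is over all estimators based on $\{a_{lm}:1\le l\le L\}$.
\end{theorem}

\begin{proof}
Put $\lambda=\sqrt{\log\tau}$. Since $(1-\omega)/2=\theta/\pi$, we have $\lambda/D\asymp\lambda^{1-\omega}e^{-\gamma\tau}\asymp\psi_L(\beta)$. For large $L$, the function $\psi_L$ is decreasing on $\mathcal B$ and has logarithmic derivative $O(\tau)$.

Let the spectrum lie in $\Cl(\beta,M)$, and let $i_0$ be the largest index with $\beta_{i_0}\le\beta$. For $i\le i_0$ the spectrum also lies in $\Cl(\beta_i,M)$, so \eqref{bias}--\eqref{noise} hold for the $i$-th kernel. By Lemma \ref{chi} with $x=2\log\tau$, and by Markov's inequality, its fluctuation term $Z_i$ satisfies
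\[
|Z_i(0)|\le C\lambda,\qquad \sup_{|\delta|\le2\Delta}|Z_i'(\delta)|\le\tau^3,
\]
outside an event of probability $O(\tau^{-2})$. There are at most $\tau+1$ indices, and they share the same pilot. By Lemma \ref{root} there is $C_*$ such that, with probability tending to one uniformly,
\[
|\widehat\alpha_i-\alpha_0|\le C_*\psi_L(\beta_i)\quad\text{for all }i\le i_0.
\]
On this event the selected index is at least $i_0$. Hence $|\widehat\alpha_L^*-\alpha_0|\le3C_*\psi_L(\beta_{i_0})\le C\psi_L(\beta)$.

For the lower bound, take $N=\lfloor\sqrt\tau\rfloor$ equally spaced points $\beta_-=b_1<\dots<b_N=\beta_+$. For a small fixed $\eta$, Lemma \ref{alt} gives laws $\Prob_i$ from $\Cl(b_i,M)$, with indices $3+\delta_i$, such that
\[
\delta_i\asymp\eta\,\psi_L(b_i),\qquad \operatorname{KL}(\Prob_i,\Prob_0)\le C\eta^2\log\tau .
\]
We have $\delta_{i+1}/\delta_i\le\lambda e^{-c\sqrt\tau}\to0$, so the events $\mathcal A_i=\{|\check\alpha-3-\delta_i|\le\delta_i/2\}$ are disjoint for large $L$. Fano's inequality (see \cite[Chapter 2]{tsy}) gives
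\[
\frac1N\sum_{i=1}^N\Prob_i(\mathcal A_i)\le\frac{\max_i\operatorname{KL}(\Prob_i,\Prob_0)+\log2}{\log N}\le C\eta^2+o(1).
\]
For small $\eta$ the right-hand side is eventually below $1/2$. Then $\Prob_i(\mathcal A_i)<1/2$ for some $i$, as required.
\end{proof}

\appendix

\section{Auxiliary results: two standard inequalities}

\begin{lemma}\label{chi}
Let $Z=\sum_iu_i(X_i^2-1)$, with $X_i$ independent standard Gaussian variables and $0\ne u\in\ell^2$. For $x>0$,
\[
\Prob\big(|Z|>4\|u\|_2\sqrt x+2\|u\|_\infty x\big)\le4e^{-x}.
\]
The Kolmogorov distance between the law of $Z/\sqrt{\operatorname{Var}Z}$ and $N(0,1)$ is at most $C\|u\|_\infty/\|u\|_2$.
\end{lemma}

The first statement is \cite[Lemma 1]{lm}, applied separately to the positive and the negative coefficients. The second is the Berry--Esseen theorem.

\begin{lemma}[van der Corput; see {\cite[Chapter VIII, \S1.2]{stein}}]\label{vdc}
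Let $\phi$ be real and smooth on an interval $I$, with $|\phi^{(r)}|\ge N$. Suppose that $r\ge2$, or that $r=1$ and $\phi'$ is monotone. Then, for smooth $U$,
\[
\Big|\int_Ie^{\mathrm i\phi}U\Big|\le C_rN^{-1/r}\Big(\sup_I|U|+\int_I|U'|\Big).
\]
\end{lemma}

\section{Auxiliary results: the kernel}\label{appkernel}

\begin{proof}[Proof of Proposition \ref{kernel}]
\emph{Step 1: transforms.} The function $F$ is analytic for $\re\zeta>-2\epsilon$, where $|F(\zeta)|\le|1+\zeta|^{-2}\log\tau$. Moving the line of integration to the right shows that $f(u)=0$ for $u<0$. Moving it to $\re\zeta=-\epsilon$ gives $|f(u)|\le Ce^{-\epsilon u}\log\tau$. Thus $\|f\|_1\le C\tau^{1/8}\log\tau$, and for $\re\zeta\ge0$,
\[
F_\tau(\zeta):=\int_0^{\tau/2}f(u)e^{-u\zeta}du=F(\zeta)+O(\tau^{-10}).
\]
For any $z\in\mathbb C$, and either square root $q$ of $z^2-a^2$,
\begin{equation}\label{E}
E(z)=e^{\tau q}F_\tau(q)+e^{-\tau q}F_\tau(-q),\qquad |E(z)|\le2\|f\|_1e^{\tau|\re q|}.
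\end{equation}
Also $2(\re q)^2=|q^2|+\re q^2\le2(\re z)^2$. So $R(z)E(z)e^{-\tau z}$ is analytic and $O((1+|z|)^{-2})$ for $\re z\ge0$. By the Paley--Wiener theorem, $k$ vanishes on $(\tau,\infty)$ and
\begin{equation}\label{PW}
\Psi(z)=R(z)E(z)-\int_{-\infty}^0k(t)e^{zt}dt,\qquad\re z>0.
\end{equation}

\emph{Step 2: the slit and the axis.} Let $z\in[0,a]\cup\mathrm i\R$, so that $q=\mathrm ix$ with $x$ real. The tail of the Poisson kernel gives
\[
\big|\re W(2\epsilon+\mathrm ix)-1_{[-a,a]}(x)\big|\le C\epsilon/\big||x|-a\big|.
\]
If $|z|\ge\epsilon^{1/4}$, then $||x|-a|=|z|^2/(|x|+a)\ge c\epsilon^{1/2}$. Since $\epsilon^{1/2}\log\lambda\to0$, we obtain in this case
\begin{equation}\label{modulus}
|F(\pm\mathrm ix)|=\frac{1+o(1)}{1+x^2}\times
\begin{cases}\lambda,&z\in[0,a],\\ 1,&z\in\mathrm i\R.\end{cases}
\end{equation}
If $|z|\le\epsilon^{1/4}$, then $|R(z)F_\tau(\pm\mathrm ix)|\le C\epsilon^{1/4}\log\tau=o(1/\log\tau)$. Together with \eqref{E}, these bounds give
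\begin{equation}\label{RE}
|R(s)E(s)|\le C\lambda\quad(0\le s\le a),\qquad |R(\mathrm iy)E(\mathrm iy)|\le\frac C{1+y^2}.
\end{equation}
By Plancherel's theorem, $\|k\|_2+\|k'\|_2\le C$.

\emph{Step 3: proof of (a).} Put $x(y)=\operatorname{sgn}(y)\sqrt{y^2+a^2}$. Then $k=k_++k_-$, where
\[
k_\pm(t)=\frac1{2\pi}\int_0^{\tau/2}f(u)\int_\R R(\mathrm iy)\,e^{\mathrm i(\pm(\tau-u)x(y)-ty)}\,dy\,du .
\]
Split each half-line of the inner integral into the blocks $2^n\le1+|y|<2^{n+1}$. On such a block the second derivative of the phase has modulus at least $c\tau8^{-n}$. The amplitude has supremum and variation $O(4^{-n})$. By Lemma \ref{vdc} the block contributes $O(\tau^{-1/2}2^{-n/2})$, which is summable.

The same argument applies to the function $K$ obtained from $k$ on replacing $R(\mathrm iy)$ by $R(\mathrm iy)/(\mathrm iy)$. It satisfies $K'=-k$, and
\begin{equation}\label{disp}
\|k\|_\infty+\|K\|_\infty\le C\tau^{-1/2}\|f\|_1\le C\tau^{-1/4}.
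\end{equation}

Next consider $k_\pm(t)$ for $\pm t\le0$, and let $y_0=(\tau+|t|)^{-1/3}$. As $R(0)=0$, the range $|y|\le y_0$ contributes $O(y_0^2)$ to the inner integral. On each remaining half-line, the first derivative of the phase is monotone and has modulus at least $c(\tau+|t|)y_0$. Lemma \ref{vdc} gives $|k_\pm(t)|\le C\|f\|_1(\tau+|t|)^{-2/3}$, and so
\[
\|k_+\|_{L^2(-\infty,0)}+\|k_-\|_{L^2(0,\infty)}\le C\|f\|_1\tau^{-1/6}\to0.
\]
Hence $\|k\|_{L^2(0,\tau)}=\|k_+\|_{L^2(\R)}+o(1)$. By Plancherel's theorem, \eqref{modulus} and the bound that follows it,
\[
\|k_+\|_{L^2(\R)}^2=\frac1{2\pi}\int_\R|R(\mathrm iy)F_\tau(\mathrm ix(y))|^2dy\to V.
\]

\emph{Step 4: proof of (b).} For $s>0$, integration by parts gives
\[
\Big|\int_{-\infty}^0k(t)e^{st}dt\Big|=\Big|K(0)-s\int_{-\infty}^0K(t)e^{st}dt\Big|\le2\|K\|_\infty .
\]
This is $o(\lambda)$ by \eqref{disp}. Now use \eqref{PW}, \eqref{RE} and $R(1)=0$. The case $s=0$ follows by continuity.

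\emph{Step 5: proof of (c).} On the disc $|z-1|\le\beta/2$ we have $\re q(z)>0$, so $|e^{-\tau q}F_\tau(-q)|\le\|f\|_1$. By \eqref{E}, \eqref{PW} and \eqref{disp},
\[
\Psi(z)=(z-1)U(z)+O(\tau),\qquad U(z)=\frac z{(z+1)^4}F_\tau(q(z))e^{\tau q(z)},
\]
with an analytic remainder. For $|z-1|\le2/\tau$ we have $F_\tau(q(z))\sim\lambda^\omega(1+\gamma)^{-2}$, and so $|U(z)|\le CD$. For $|\delta|\le2\tau^{-3}$ it follows that $U(1+\delta)\sim D$ and, by Cauchy's estimate, $U'(1+\delta)=O(\tau D)$. Hence $\Psi'(1+\delta)\sim D$.

It remains to bound $\Psi'(s)$ for real $s\le a+2\tau^{-3}$. If $s\le\gamma/2$, then directly $|\Psi'(s)|\le C\tau^2e^{\gamma\tau/2}=o(D)$. Otherwise, on the circle $|z-s|=\tau^{-2}$ the number $z^2-a^2$ lies within $C\tau^{-2}$ of $(-\infty,0]$, so $|\re q|\le C/\tau$. By \eqref{E} and \eqref{PW}, $|\Psi|\le C\tau$ on this circle. Cauchy's estimate gives $|\Psi'(s)|\le C\tau^3=o(D)$.
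\end{proof}

\end{document}
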